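\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lk}{\mathfrak L_{k,\alpha}}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal O}_k}
\newcommand{\fl}{\mathrm{fl}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Optimal Learning of $k$-local Lindbladians in Diamond Norm}
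\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning a $k$-local Lindblad generator on $n$ qubits to small diamond-norm error $\eps$, given only a bound $\alpha$ on its weighted interaction strength. For fixed $k\ge2$, a nonadaptive protocol with product states and single-qubit measurements returns a valid $k$-local generator in polynomial time, using $\tO(\alpha^2n^{\lfloor3k/2\rfloor+1}\eps^{-2})$ samples and total evolution time $\tO(\alpha n^{\lceil3k/2\rceil}\eps^{-2})$. The best previous bound, due to M\"obus, Bergamaschi, Stilck Fran\c ca and Rouz\'e, has the factor $n^{2k}$ for both resources. Both new exponents are optimal among adaptive prepare--evolve--measure protocols with arbitrary ancillas, entangled probes and evolution times. The matching lower bounds hold for all $\eps\le c_k\alpha$ when $k\le5$, and below an inverse-polynomial accuracy for larger $k$. Our protocol uses three single-qubit bases besides the Pauli bases, and some times of order $1/(\alpha n)$. Changes of both kinds are necessary: order $n^{2k}$ samples are required with product inputs and Pauli measurements, and also when all times are $\Omega(1/\alpha)$.
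\end{abstract}

\tableofcontents

\section{Introduction}

A model of a noisy quantum device should predict experiments other than those used to fit it. For Markovian dynamics the model is a generator $\cL$ in Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) form \cite{GKS,Lindblad}, and the diamond norm measures its predictive power. Indeed, two such generators satisfy $\|e^{t\widehat\cL}-e^{t\cL}\|_\diamond\le t\|\widehat\cL-\cL\|_\diamond$, a bound that covers every input, ancilla and measurement.

If each interaction involves at most $k$ of the $n$ qubits, the generator has $\Theta_k(n^k)$ parameters. M\"obus, Bergamaschi, Stilck Fran\c ca and Rouz\'e \cite{MBFR} showed that, at bounded local strength, $\tO(n^{2k}\eps^{-2})$ experiments suffice to produce a valid $k$-local generator with diamond error $\eps$. They also proved a lower bound of order $n^k\eps^{-2}$ for product inputs, bounded times and Pauli measurements. The entrywise learning problem has since been settled for $k\ge3$ by Chen and Yu \cite{CY}, but to our knowledge the gap for the diamond norm has remained. We therefore ask:
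\begin{center}
\textit{How many experiments, and how much evolution time, does it take\\ to learn a $k$-local Lindbladian in diamond norm?}
\end{center}

We show that the exponent of $n$ is $3k/2$, up to an additive constant that we find exactly. The earlier upper bound estimates every coefficient and adds the absolute values of the errors. We instead work in a norm that dominates the diamond norm, is efficiently computable, and allows errors to cancel. Two estimators, operating on different time scales, attain the optimal rate in this norm.

\subsection{Main result}

We use the model of \cite{MBFR}. Let $\Lk$ be the set of generators
\begin{equation}\label{eq:class}
\cL=\sum_{e\subseteq[n],\ 1\le|e|\le k}\cL_e
\qquad\text{with}\qquad
\max_{j\in[n]}\sum_{e\ni j}\|\cL_e^\dagger\|_{2\to2}\le\alpha,
\end{equation}
where each $\cL_e$ is a GKSL generator on the qubits in $e$. The learner knows only $n$, $k$ and $\alpha$. A sample, or experiment, consists of a state preparation, one application of $e^{t\cL}$, and a measurement. We write $N$ for the number of samples and $T$ for the sum of their durations.

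\paragraph{Diamond-norm learning.}
Our protocol prepares and measures each qubit along one of six fixed axes.

\begin{theorem}[Learning local Lindbladians (informal, see Thm.~\ref{thm:upper})]\label{thm:intro-upper}
Fix $k\ge2$ and let $0<\eps\le\alpha$. A nonadaptive, ancilla-free protocol with product states, single-qubit measurements and polynomial-time postprocessing returns $\widehat\cL\in\Lk$ such that $\|\widehat\cL-\cL\|_\diamond\le\eps$ with probability at least $1-\delta$. It uses
\[
N=\tO\!\left(\frac{\alpha^2n^{\lfloor3k/2\rfloor+1}}{\eps^2}\log\frac2\delta\right),
\qquad
T=\tO\!\left(\frac{\alpha\,n^{\lceil3k/2\rceil}}{\eps^2}\log\frac2\delta\right),
\]
and logarithmically many distinct times in $[0,(4\alpha k)^{-1}]$.
\end{theorem}

The hypotheses on $\cL$ and the time interval are those of the generic bound in \cite[Thm.~5.3]{MBFR}. Up to logarithms, the sample count improves by a factor $n^{\lceil k/2\rceil-1}$ and the evolution time by $n^{\lfloor k/2\rfloor}$. The exponents of $n$ compare as follows.
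\begin{center}
\begin{tabular}{l|ccccc|c}
 & $k=2$ & $3$ & $4$ & $5$ & $6$ & general $k$\\\hline
$N$ and $T$ in \cite{MBFR} & 4 & 6 & 8 & 10 & 12 & $2k$\\
$N$ in Theorem~\ref{thm:intro-upper} & 4 & 5 & 7 & 8 & 10 & $\lfloor3k/2\rfloor+1$\\
$T$ in Theorem~\ref{thm:intro-upper} & 3 & 5 & 6 & 8 & 9 & $\lceil3k/2\rceil$
\end{tabular}
\end{center}

\paragraph{Sample and time lower bounds.}
Neither exponent can be reduced, even with much stronger experiments.

\begin{theorem}[Lower bounds (informal, see Thm.~\ref{thm:lower})]\label{thm:intro-lower}
Fix $k\ge2$ and let $\eps\le c_k\alpha n^{1-\lfloor k/2\rfloor/2}$. Every adaptive protocol that learns $\Lk$ to diamond error $\eps$, with arbitrary ancillas, inputs, times and measurements in each experiment, needs
\[
N=\Omega_k\bigl(\alpha^2n^{\lfloor3k/2\rfloor+1}\eps^{-2}\bigr),
\qquad
T=\Omega_k\bigl(\alpha n^{\lceil3k/2\rceil}\eps^{-2}\bigr).
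\]
For all $\eps\le c_k\alpha$, it needs $N=\Omega_k(\alpha^2n^{2k}\eps^{-2})$ if it uses only product inputs and Pauli measurements, or only times $\Omega(1/\alpha)$.
\end{theorem}

The last statement shows that the bound of \cite{MBFR} is tight for the experiments used there. Any improvement must enlarge the set of probes and use shorter times. We also prove that their sitewise coefficient bound, with its factor $n^{2k-2}$, is optimal for general probes (Thm.~\ref{thm:sitewise}).

Our lower bounds have two limitations. They do not cover quantum memory between experiments or control during the evolution. For $k\ge6$ they also leave room for improvement at coarse accuracy; see Remark~\ref{rmk:coarse}.

\subsection{Technical overview}

Coefficients of a superoperator are indexed by pairs $(P,Q)$ of Pauli strings, acting from the left and from the right. The analysis is organized by the number $a$ of sites at which both strings are nontrivial.

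\paragraph{A norm in which errors cancel.}
We arrange the coefficients in matrices by moving half of the one-sided Pauli factors into a column index. Testing the superoperator on an input and an observable then gives a sum of inner products between row vectors and column vectors. Grothendieck's inequality bounds such sums by a maximum over signs. Consequently, if every signed sum of the single-shot estimates has variance and magnitude at most $V$, and the matrix has $D$ rows and columns in total, then order $VD\eta^{-2}$ samples give error $\eta$.

\paragraph{Rare flips at short times.}
With six axes, a coefficient can be estimated by a statistic that vanishes unless all $a$ two-sided sites are found orthogonal to their initial states. At times of order $1/(\alpha n)$ there are few such flips. For $a\ge2$ this gives $VD=\tO(n^{\lfloor3k/2\rfloor-1})$. Differentiating on so short an interval costs a further factor $n^2$.

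\paragraph{Cumulants at constant times.}
For $a\le1$, which includes the Hamiltonian, the factor $n^2$ is too expensive, so we use times of order $1/\alpha$. Empirical moments can have strongly correlated errors at these times. We replace them by empirical cumulants, which target the same derivative at $t=0$. A cluster expansion shows that their leading errors have a covariance matrix with bounded row sums. This gives $V=\mathcal O_k(n^k)$ and $D=\mathcal O_k(n^{\lceil k/2\rceil})$.

\paragraph{Projection onto valid generators.}
Our norm is a sum of values of semidefinite programs of polynomial size. We can therefore project onto $\Lk$ in this norm, losing only a constant factor.

\paragraph{Lower bounds.}
We hide $\Theta_k(n^k)$ parameters in off-diagonal blocks of a dissipator whose terms commute. Background Pauli noise ensures that any experiment has bounded Fisher information per parameter, on average over the parameters. The diamond norm dominates the sum of the trace norms of the blocks, and the van Trees inequality completes the argument.

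\subsection{Comparison with related work}

\paragraph{Learning local open systems.}
The closest work is \cite{MBFR}. We take from it the model, the coefficient marginals, and the plan of estimating a generator and then projecting it onto the valid ones. The same marginals appear in \cite{ACGRY,LTW}. Estimating derivatives by interpolating randomized product measurements was developed in \cite{SF}, and we use the Chebyshev differentiation rule of \cite{ACGRY,CY}. Section~\ref{sec:recent} compares the guarantees.

\paragraph{Pauli channel estimation.}
Flammia and O'Donnell \cite{FO} learn Pauli error rates from flips of product Pauli eigenstates. Our short-time estimator also uses flips. The extra axes give access to the off-diagonal coefficients.

\paragraph{Statistical tools.}
Combining Grothendieck's inequality with Bernstein's inequality and a union bound is an idea of Gu\'edon and Vershynin \cite{GV}. Unfolding a tensor into a nearly square matrix is standard in tensor estimation \cite{MR}. Our cumulant analysis uses Good's formula \cite{Good} and the diagram formula for Wick polynomials; see \cite{LM} for the latter and its use with summable cumulants. Cluster expansions for short-time dynamics appear in \cite{HKT,WA,LTW}.

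\paragraph{Tomography without quantum memory.}
Bounding the trace of the Fisher information and applying the van Trees inequality goes back to Gill and Massar \cite{GM}. Recent applications of Fisher bounds to adaptive tomography include \cite{KLMR,NZ}. The exponent $3k/2$ is analogous to the $d^3$ cost of single-copy tomography \cite{CHLLS,BGM}, with $d\approx n^{k/2}$. Those results concern a fixed state or channel, whereas our learner also chooses the evolution time.

\paragraph{Organization.}
Section~\ref{sec:framework} fixes notation and Section~\ref{sec:norm} introduces the norm. Section~\ref{sec:learning} constructs the estimators, and Section~\ref{sec:valid} deduces the upper bound. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:recent} discusses recent work, and Appendix~\ref{app:projection} treats the running time of the projection.

\section{Framework}\label{sec:framework}

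Throughout, $n\ge k\ge2$. The positive constants $C_k,c_k$ depend only on $k$ and may change from line to line, and $f\lesssim g$ means $f\le C_kg$. The notation $\tO$ also hides powers of $\log(n\alpha/\eps)$. We write $\|\cdot\|_p$ for Schatten norms of matrices and $\|\cdot\|_{\ell_p}$ for entrywise norms of arrays.

Let $P\bullet Q$ be the map $\rho\mapsto P\rho Q$. Every superoperator has a unique expansion $\Phi=\sum_{P,Q}\chi_{P,Q}(\Phi)\,P\bullet Q$ over Pauli strings. For a GKSL generator, the entries with $P,Q\ne I$ form the Kossakowski matrix $G$. We use two standard facts:
\begin{equation}\label{eq:diamond}
\|\Phi\|_\diamond=\sup_{O,\psi,\varphi}\bigl|\Tr\bigl[O\,(\Phi\otimes\id)(|\psi\rangle\langle\varphi|)\bigr]\bigr|,
\qquad
\|\Phi\|_\diamond\ge\|\chi(\Phi)\|_1 .
\end{equation}
The supremum is over contractions $O$ and unit vectors $\psi,\varphi$. The inequality follows by applying $\Phi\otimes\id$ to a maximally entangled state and writing the output in the Bell basis.

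Put $w_e:=\|\cL_e\|_\diamond$. An ancilla of $|e|$ qubits suffices to compute $w_e$, so comparing Schatten norms gives $w_e\le2^k\|\cL_e^\dagger\|_{2\to2}$. In Section~\ref{sec:learning} we choose the unit of time so that $\alpha=2^{-k}$. Then
\begin{equation}\label{eq:normalization}
\sum_{e\ni j}w_e\le1\quad(j\in[n]),\qquad\sum_ew_e\le n .
\end{equation}

Let $\Sigma:=\{I,X,Y,Z\}^2\setminus\{(I,I)\}$. On one qubit define $\cF_{(I,I)}:=\id$ and
\[
\cF_{(p,q)}:=p\bullet q-\delta_{p,q}\,\id\qquad\text{for }(p,q)\in\Sigma .
\]
For a pair $v=(P,Q)$ of Pauli strings, set $v_j:=(P_j,Q_j)$, $S_v:=\supp P\cup\supp Q$ and $\cF_v:=\bigotimes_j\cF_{v_j}$. These maps form a basis and satisfy $\|\cF_v\|_\diamond\le2^{|S_v|}$. Write
\[
\Phi=\sum_vy_v(\Phi)\,\cF_v .
\]
The coordinate $y_v$ is the sum of the $\chi_{v'}$ over pairs $v'$ that agree with $v$ on $S_v$ and have equal left and right factors elsewhere. Thus the $y_v$ are the coefficient marginals of \cite[Sec.~3.2]{MBFR}.

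Since $\Tr\cF_v(I)=0$ whenever $S_v\ne\emptyset$, we have $y_{(I,I)}(\Phi)=2^{-n}\Tr\Phi(I)$. Hence every $\cL\in\Lk$ satisfies
\begin{equation}\label{eq:expansion}
\cL=\sum_{v\in\cV}y_v(\cL)\cF_v,\qquad\cV:=\{v:1\le|S_v|\le k\},\qquad|\cV|\lesssim n^k .
\end{equation}
From now on $y(\Phi)$ denotes the array $(y_v(\Phi))_{v\in\cV}$.

\section{A computable bound on the diamond norm}\label{sec:norm}

\subsection{Flattening the coefficient array}

The \emph{type} of $v=(P,Q)\in\cV$ is the triple $\tau=(a,b,c)$ given by
\[
a=|\supp P\cap\supp Q|,\qquad b=|\supp P\setminus\supp Q|,\qquad c=|\supp Q\setminus\supp P| .
\]
Let $\cV_\tau$ be the set of indices of type $\tau$, and put $m:=b+c$. If $c\ge b$, let $\col(v)$ be the restriction of $Q$ to the first $\lceil m/2\rceil$ sites of $\supp Q\setminus\supp P$. If $b>c$, use the same definition with $P$ and $Q$ exchanged. Let $\row(v)$ be the pair obtained from $v$ by replacing these factors with identities. Within a type, the two labels determine $v$.

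For an array $x$, let $M_\tau(x)$ be the matrix with entry $x_v$ at position $(\row(v),\col(v))$ for $v\in\cV_\tau$, and zeros elsewhere. Let $D_\tau$ be its number of rows plus its number of columns. Then $D_\tau\lesssim n^{a+\lfloor m/2\rfloor}+n^{\lceil m/2\rceil}$. Since $a+m\le k$,
\begin{equation}\label{eq:dimensions}
D_\tau\lesssim n^{\lceil k/2\rceil}\quad\text{if }a\le1,
\qquad\qquad
n^mD_\tau\lesssim n^{\lfloor3k/2\rfloor-1}\quad\text{if }a\ge2 .
\end{equation}
For a complex matrix $M$ define
\[
\gamma(M):=\sup\Bigl|\sum_{i,j}M_{ij}\langle\xi_i,\xi'_j\rangle\Bigr|,
\]
where $\xi_i,\xi'_j$ range over the unit ball of a complex Hilbert space. Set
\[
\|x\|_\tau:=\gamma(M_\tau(x)),\qquad\|x\|_\fl:=\sum_\tau\|x\|_\tau .
\]
We call $\|\cdot\|_\fl$ the \emph{flattening norm}. There are $\mathcal O_k(1)$ types, and $\|x\|_\fl\le\|x\|_{\ell_1}$.

\begin{lemma}[Flattening bound]\label{lem:flattening}
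Every $x\in\mathbb C^{\cV}$ satisfies $\bigl\|\sum_vx_v\cF_v\bigr\|_\diamond\le2^k\|x\|_\fl$.
\end{lemma}

\begin{proof}
It suffices to treat one type. Fix $O,\psi,\varphi$ as in \eqref{eq:diamond}, and suppress identities on the ancilla. For a row label $i$, define $O_i$ by $\Tr[O_i\rho]=\Tr[O\cF_i(\rho)]$ for all matrices $\rho$. Then $\|O_i\|_\infty\le2^k$.

Let $i=\row(v)$ and $R=\col(v)$. If $c\ge b$, then $\cF_v(\rho)=\cF_i(\rho R)$, and if $b>c$, then $\cF_v(\rho)=\cF_i(R\rho)$. Therefore
\[
\Tr\bigl[O\cF_v(|\psi\rangle\langle\varphi|)\bigr]=
\begin{cases}
\langle R\varphi,O_i\psi\rangle=\langle\overline{O_i\psi},\overline{R\varphi}\rangle,&c\ge b,\\
\langle O_i^\dagger\varphi,R\psi\rangle,&b>c.
\end{cases}
\]
In each case one vector depends only on the row and has norm at most $2^k$. The other depends only on the column and has norm one. Multiplying by $x_v$ and summing gives a quantity of modulus at most $2^k\|x\|_\tau$.
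\end{proof}

\subsection{Concentration}

Grothendieck's inequality states that, for a real matrix $M$ and vectors in the unit ball of a real Hilbert space, $|\sum M_{ij}\langle\xi_i,\xi'_j\rangle|\le2\max_{s,s'}|s^{\mathsf T}Ms'|$, where $s,s'$ have entries $\pm1$ \cite[Thm.~3.5.1]{Vershynin}. Splitting both the matrix and the inner products into real and imaginary parts gives, for complex $M$,
\begin{equation}\label{eq:grothendieck}
\gamma(M)\le8\max_{s,s'}|s^{\mathsf T}Ms'| .
\end{equation}
We write $\langle U\rangle_N$ for the average of $N$ independent copies of a random array $U$.

\begin{lemma}[Concentration of a flattening]\label{lem:concentration}
Let $U\in\mathbb C^{\cV_\tau}$ be random. Suppose that, for all signs $(s_v)$,
\[
\E\Bigl|\sum_vs_vU_v\Bigr|^2\le V
\qquad\text{and}\qquad
\Bigl|\sum_vs_vU_v\Bigr|\le V\quad\text{almost surely}.
\]
Let $\eta,\delta\in(0,1)$. If $N\ge CVD_\tau\eta^{-2}\log(2/\delta)$ for a universal constant $C$, then $\|\langle U\rangle_N-\E U\|_\tau\le\eta$ with probability at least $1-\delta$.
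\end{lemma}

\begin{proof}
For fixed $s,s'$, the variable $s^{\mathsf T}M_\tau(U)s'$ is one of the signed sums in the hypothesis. Apply Bernstein's inequality to its real and imaginary parts. Its empirical mean deviates from its expectation by more than $\eta/8$ with probability at most $4\exp(-c_0N\eta^2/V)$, for a universal $c_0>0$. Take a union bound over the $2^{D_\tau}$ pairs $(s,s')$ and use \eqref{eq:grothendieck}.
\end{proof}

\section{Learning the coefficient marginals}\label{sec:learning}

We now estimate $y(\cL)$ in the flattening norm, under the normalization \eqref{eq:normalization}.

\subsection{The measurement scheme}

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors of $\mathbb R^3$, and consider the six axes
\[
\mathsf X:=\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}\cup\{(\mathbf e_i+\mathbf e_j)/\sqrt2:i<j\} .
\]
Write $\rho_r:=(I+r_1X+r_2Y+r_3Z)/2$. In each experiment, every qubit $j$ is prepared in $\rho_r$ for a uniformly random $r\in\pm\mathsf X$. After the evolution it is measured along a uniformly random axis of $\mathsf X$, with outcome $r'\in\pm\mathsf X$. All choices are independent. The record at this site is $\omega_j=(r,r')$, and we call it a \emph{flip} if $r'=-r$.

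For any superoperator $\Phi$, define a complex measure on records $\omega=((r^{j},r'^{j}))_{j\in[n]}$ by
\[
\mu_\Phi(\omega):=72^{-n}\Tr\Bigl[\Bigl(\bigotimes_j\rho_{r'^{j}}\Bigr)\Phi\Bigl(\bigotimes_j\rho_{r^{j}}\Bigr)\Bigr].
\]
If $\Phi$ is a channel, this is the law of the record. The measure is linear in $\Phi$, factorizes over tensor products, and satisfies $\sum_\omega|\mu_\Phi(\omega)|\le\|\Phi\|_\diamond$.

\begin{lemma}[Estimators supported on flips]\label{lem:design}
There are fixed functions $z_u:(\pm\mathsf X)^2\to\mathbb C$, $u\in\Sigma$, with the following properties.
\begin{enumerate}
\item If $p,q\ne I$, then $z_{(p,q)}$ vanishes except on flips.
\item For every $\Phi$ and $v\in\cV$, the function $z_v(\omega):=\prod_{j\in S_v}z_{v_j}(\omega_j)$ satisfies $\int z_v\,d\mu_\Phi=y_v(\Phi)$.
\end{enumerate}
In particular, $|z_v|\lesssim1$ and $|y_v(\Phi)|\lesssim\|\Phi\|_\diamond$.
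\end{lemma}

\begin{proof}
First take $n=1$, so that $y_u=\chi_u$ for $u\in\Sigma$. The states $\rho_r$ span the $2\times2$ matrices. Hence $\mu_\Phi$ determines $\Phi$, and each $\chi_u$ is a fixed linear combination of the values of $\mu_\Phi$. It remains to show that flips suffice when $p,q\ne I$.

Let $\Gamma$ be the $3\times3$ block of $\chi(\Phi)$ indexed by $X,Y,Z$. Since $\rho_{-r}=I-\rho_r$ is orthogonal to $\rho_r$, the Pauli multiplication rule gives
\[
\Tr[\rho_{-r}\Phi(\rho_r)]=\Tr\Gamma-r^{\mathsf T}\Gamma r-\mathrm i\sum_{i,j,l}\epsilon_{ijl}\Gamma_{ij}r_l ,
\]
where $\epsilon_{ijl}$ is the Levi-Civita symbol. Suppose this vanishes for all $r\in\pm\mathsf X$. The part that is odd in $r$ shows that $\Gamma$ is symmetric. The even part shows that the quadratic form of $(\Tr\Gamma)I-\Gamma$ vanishes on the six axes, so $\Gamma=(\Tr\Gamma)I$. Taking traces gives $\Gamma=0$. Thus the twelve flip values are an injective linear function of $\Gamma$, and every entry of $\Gamma$ is a linear combination of them.

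Finally, $\int1\,d\mu_\Phi=\frac12\Tr\Phi(I)=y_{(I,I)}(\Phi)$. The identity for general $n$ follows for product maps by factorization, and for all maps by linearity.
\end{proof}

\subsection{Moments at short times}

Let $F(\omega)$ be the number of flips. For an integer $L\ge1$, put $z_v^L:=z_v\mathbf 1_{\{F\le kL\}}$.

\begin{proposition}[Types with $a\ge2$]\label{prop:short}
Let $0\le t\le1/n$, $\eta,\delta\in(0,1)$ and $L=\lceil C_k\log(n/\eta)\rceil$. From
\[
N\ge C_kL^kn^{\lfloor3k/2\rfloor-1}\eta^{-2}\log(2/\delta)
\]
experiments of duration $t$ we obtain, with probability at least $1-\delta$,
\[
\sum_{\tau:\,a\ge2}\bigl\|\langle z^L\rangle_N-y(e^{t\cL})\bigr\|_\tau\le\eta .
\]
\end{proposition}

\begin{proof}
Expand the law of the record as
\begin{equation}\label{eq:dyson}
\mu_{e^{t\cL}}=\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\sum_{e_1,\dots,e_\ell}\mu_{\cL_{e_1}\cdots\cL_{e_\ell}} .
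\end{equation}
For a fixed word put $U=e_1\cup\dots\cup e_\ell$. Its measure is the product of a measure on the records in $U$, of total variation at most $\prod_hw_{e_h}$, and the law $\mu_\id$ outside $U$. Under $\mu_\id$ the sites are independent, there are no flips, and each $z_u$ has mean $y_u(\id)=0$.

A word of length $\ell$ therefore produces at most $k\ell$ flips. By \eqref{eq:normalization} and $nt\le1$,
\begin{equation}\label{eq:flips}
\Pr[F>kL]\le\sum_{\ell>L}\frac1{\ell!}\le2^{1-L}.
\end{equation}

Fix a type $\tau=(a,b,c)$ and signs $s_v$, and let $\Xi:=\sum_{v\in\cV_\tau}s_vz_v$. Fix a word and the records in $U$, and integrate outside $U$. By Lemma~\ref{lem:design}, $z_v$ vanishes almost surely unless its $a$ two-sided sites lie in $U$. Group the remaining terms by the set $S_v\setminus U$, which has size at most $m=b+c$. There are $\mathcal O_k(n^m)$ groups, each with $\mathcal O_k((1+|U|)^k)$ terms.

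Distinct groups are orthogonal, because a site in the symmetric difference of their sets contributes an independent factor of mean zero. The integral of $|\Xi|^2$ outside $U$ is thus $\mathcal O_k(n^m(1+k\ell)^{2k})$. Inserting this in \eqref{eq:dyson} gives
\[
\E|\Xi|^2\lesssim n^m\sum_{\ell\ge0}\frac{(1+k\ell)^{2k}}{\ell!}\lesssim n^m .
\]
The truncated sum $\sum_vs_vz_v^L=\Xi\mathbf 1_{\{F\le kL\}}$ has no larger second moment. It also has only $\mathcal O_k(L^an^m)$ nonzero terms. Hence Lemma~\ref{lem:concentration} applies with $V=C_kL^kn^m$. By \eqref{eq:dimensions} and a union bound over types, the stated $N$ makes the total deviation from $\E z^L$ at most $\eta/2$. Finally, \eqref{eq:flips} bounds the bias by $\|\E z^L-y(e^{t\cL})\|_{\ell_1}\le C_kn^k2^{-L}\le\eta/2$.
\end{proof}

\subsection{Cumulants at constant times}

The joint cumulant $\kappa(\xi_1,\dots,\xi_p)$ is the coefficient of $x_1\cdots x_p$ in $\log\E\exp(\sum_ix_i\xi_i)$. Cumulants are multilinear and additive over independent families. A joint moment is the sum, over set partitions, of the products of the cumulants of the blocks. Set
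\[
t_0:=1/(8k^2).
\]

\begin{lemma}[Summable cumulants]\label{lem:cluster}
Let $1\le p\le2k$, and let $f_1,\dots,f_p$ be functions of a single-site record with $|f_i|\le1$. For sites $j_1,\dots,j_p$, not necessarily distinct, expand the cumulant under $\mu_{e^{t\cL}}$ as
\[
\kappa\bigl(f_1(\omega_{j_1}),\dots,f_p(\omega_{j_p})\bigr)=\sum_{\ell\ge0}\kappa_\ell(j_1,\dots,j_p)\,t^\ell .
\]
Then, for every $j_1$ and $\ell$,
\[
\sum_{j_2,\dots,j_p}|\kappa_\ell(j_1,\dots,j_p)|\,t_0^\ell\lesssim2^{-\ell}.
\]
\end{lemma}

\begin{proof}
Take $p$ independent records $\omega^{(1)},\dots,\omega^{(p)}$. Put $\zeta=e^{2\pi\mathrm i/p}$ and $\xi_i:=\sum_{r=1}^p\zeta^rf_i(\omega^{(r)}_{j_i})$. The cumulant of $(\xi_i)_{i\in J}$ is the corresponding original cumulant times $\sum_r\zeta^{r|J|}$, and this factor vanishes for $0<|J|<p$. We obtain Good's formula \cite{Good},
\[
\kappa\bigl(f_1(\omega_{j_1}),\dots,f_p(\omega_{j_p})\bigr)=\frac1p\,\E[\xi_1\cdots\xi_p].
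\]
The $p$ copies evolve under $\sum_e\widetilde\cL_e$, where $\widetilde\cL_e$ is the sum of the copies of $\cL_e$. Thus
\[
\kappa_\ell=\frac1{p\,\ell!}\sum_{e_1,\dots,e_\ell}\mathcal I(e_1,\dots,e_\ell),
\qquad
\mathcal I:=\int\xi_1\cdots\xi_p\,d\mu_{\widetilde\cL_{e_1}\cdots\widetilde\cL_{e_\ell}},
\qquad
|\mathcal I|\le p^{p+\ell}\prod_hw_{e_h}.
\]
Form the intersection graph of the list $\{j_1\},\dots,\{j_p\},e_1,\dots,e_\ell$. We claim that $\mathcal I\ne0$ implies two properties.

\emph{Each $e_h$ meets an earlier member of the list.} The integral is an average of terms
\[
\Tr\bigl[\rho\,\widetilde\cL_{e_\ell}^\dagger\cdots\widetilde\cL_{e_1}^\dagger(O)\bigr],
\]
where $O$ acts only on the copies of $j_1,\dots,j_p$. The map $\widetilde\cL_e^\dagger$ annihilates operators that act trivially on the copies of $e$, and it enlarges supports only by $e$. This proves the first property. In particular, every component of the graph contains one of the first $p$ vertices.

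\emph{The graph is connected.} The integral factorizes over components. Suppose that a component contains $p'$ of the first $p$ vertices, with $0<p'<p$. A cyclic shift of the copies on this component preserves its measure and multiplies its integrand by $\zeta^{p'}\ne1$. The corresponding factor is therefore zero.

Now join each $e_h$ to an earlier neighbour. This gives a forest with $p$ components, which $p-1$ further edges complete to a spanning tree. The number of labelled trees that can arise in this way is at most
\[
p(p+1)\cdots(p+\ell-1)\,(p+\ell)^{2p-2}.
\]
Fix one such tree and root it at $\{j_1\}$. Sum $\prod_hw_{e_h}$ over all choices of the other sets for which neighbours in the tree intersect, removing leaves one at a time. A parent has at most $k$ sites. A leaf $\{j_i\}$ thus has at most $k$ choices, and a leaf $e_h$ has total weight at most $k$ by \eqref{eq:normalization}. The sum is at most $k^{p+\ell-1}$. Altogether,
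\[
\sum_{j_2,\dots,j_p}|\kappa_\ell|\le(pk)^{p+\ell-1}\binom{p+\ell-1}{\ell}(p+\ell)^{2p-2}\lesssim(4k^2)^\ell ,
\]
because $pk\le2k^2$ and the last two factors are polynomial in $\ell$.
\end{proof}

To define the estimator, introduce commuting variables $x_{j,u}$ for $j\in[n]$ and $u\in\Sigma$. Set to zero all products $x_{j,u}x_{j,u'}$ and all monomials of degree above $k$. The resulting algebra $\cR$ has a basis consisting of $1$ and the monomials $x^v:=\prod_{j\in S_v}x_{j,v_j}$, $v\in\cV$. Inverses and logarithms of elements with constant term one are finite power series. Each coefficient of a product in $\cR$ is a sum of at most $2^k$ products of coefficients. Put
\[
z:=\exp\Bigl(\sum_{j,u}z_u(\omega_j)x_{j,u}\Bigr)=1+\sum_{v\in\cV}z_vx^v,
\qquad K(t):=\log\E z,
\qquad\widehat K(t):=\log\langle z\rangle_N ,
\]
where the records come from experiments of duration $t$. We identify elements without constant term with arrays. The coefficient $K_v(t)$ is the joint cumulant of $(z_{v_j}(\omega_j))_{j\in S_v}$. Since $\E z=1+t\,y(\cL)+\mathcal O(t^2)$,
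\begin{equation}\label{eq:Kderivative}
K(0)=0,\qquad K'(0)=y(\cL).
\end{equation}

\begin{proposition}[Types with $a\le1$]\label{prop:long}
Let $0\le t\le t_0$ and $\eta,\delta\in(0,1)$. From $N\ge C_kn^{\lceil3k/2\rceil}\eta^{-2}\log(2/\delta)$ experiments of duration $t$ we obtain, with probability at least $1-\delta$,
\[
\sum_{\tau:\,a\le1}\|\widehat K(t)-K(t)\|_\tau\le\eta .
\]
\end{proposition}

\begin{proof}
Let $W:=z(\E z)^{-1}-1$. Its coefficients, the Wick polynomials, satisfy $\E W_v=0$ and $|W_v|\lesssim1$. Moreover $\widehat K-K=\log(1+\langle W\rangle_N)$. Expanding the logarithm gives
\begin{equation}\label{eq:linearization}
\bigl\|\widehat K-K-\langle W\rangle_N\bigr\|_{\ell_1}\lesssim n^k\|\langle W\rangle_N\|_{\ell_\infty}^2 .
\end{equation}

We next bound the covariance of $W$. With a bar denoting conjugation of coefficients, the following identity holds in $\cR\otimes\cR$:
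\[
\E\bigl[(1+W)\otimes(1+\overline W)\bigr]=\exp\bigl(\log\E[z\otimes\overline z]-K\otimes1-1\otimes\overline K\bigr).
\]
The exponent consists exactly of the cumulants that involve variables from both tensor factors. Extracting the coefficient of $x^v\otimes x^{v'}$ yields
\[
\E[W_v\overline{W_{v'}}]=\sum_{\Pi}\prod_{J\in\Pi}\kappa_J .
\]
Here $\Pi$ ranges over partitions of the disjoint union $S_v\sqcup S_{v'}$ in which every block meets both parts. The factor $\kappa_J$ is the cumulant of the variables $z_{v_j}(\omega_j)$ and $\overline{z_{v'_j}(\omega_j)}$ indexed by $J$.

Fix $v$ and sum absolute values over $v'$. There are $\mathcal O_k(1)$ choices for $|S_{v'}|$, for its list of labels in $\Sigma$, and for the pattern of $\Pi$. For each choice, let the sites of $v'$ range freely over $[n]$. The sum factorizes over blocks. Every block contains a fixed site from $S_v$, so Lemma~\ref{lem:cluster} bounds its factor by $C_k$. Hence
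\[
\sum_{v'}\bigl|\E[W_v\overline{W_{v'}}]\bigr|\lesssim1 .
\]
It follows that $W$ satisfies the hypothesis of Lemma~\ref{lem:concentration} with $V=C_kn^k$. By \eqref{eq:dimensions}, the stated $N$ gives $\sum_{\tau:a\le1}\|\langle W\rangle_N\|_\tau\le\eta/2$ with probability at least $1-\delta/2$.

By Hoeffding's inequality and a union bound, $\|\langle W\rangle_N\|_{\ell_\infty}^2\lesssim\log(2n/\delta)/N$ with probability at least $1-\delta/2$. Since $\lceil3k/2\rceil\ge k+1$, the left side of \eqref{eq:linearization} is then at most $\eta/2$ for a sufficiently large constant in $N$.
\end{proof}

\subsection{Estimating derivatives}

Let $\vartheta_i:=\sin^2(i\pi/2d)$ for $0\le i\le d$. Let $\beta_i$ be the derivative at zero of the Lagrange basis polynomial for the node $\vartheta_i$. The next lemma is standard; compare \cite{SF,ACGRY}.

\begin{lemma}[Endpoint differentiation]\label{lem:derivative}
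We have $\sum_i|\beta_i|=2d^2$. If $f(t)=\sum_{\ell\ge1}f_\ell t^\ell$ and $|f_\ell|h^\ell\le B2^{-\ell}$ for some $h>0$, then
\[
\Bigl|f'(0)-\frac1h\sum_{i=1}^d\beta_if(\vartheta_ih)\Bigr|\le\frac{2d^2B}{h}\,2^{-d}.
\]
\end{lemma}

\begin{proof}
The product formula for the Lagrange polynomials shows that $\beta_i$ has sign $(-1)^{i-1}$. The Chebyshev polynomial $T_d(1-2\vartheta)$ equals $(-1)^i$ at $\vartheta_i$ and has derivative $-2d^2$ at zero. This proves the first claim. The rule is exact on the degree-$d$ Taylor polynomial of $f$, and the remainder is at most $B2^{-d}$ on $[0,h]$.
\end{proof}

\begin{algorithm}[ht]
\caption{Estimating the coefficient marginals on two time scales}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps_0\in(0,1)$ and failure probability $\delta\in(0,1)$.
\STATE Set $d=\lceil C_k\log(n/\eps_0)\rceil$, $h_1=t_0/n$, $h_2=t_0$, and $\eta_s=\eps_0h_s/(8d^2)$ for $s=1,2$.
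\FOR{$i=1,\dots,d$}
\STATE At time $\vartheta_ih_1$, compute $\widehat f^{\,i}=\langle z^L\rangle_N$ by Proposition~\ref{prop:short} with parameters $\eta_1$ and $\delta/(2d)$.
\STATE At time $\vartheta_ih_2$, compute $\widehat K^i$ by Proposition~\ref{prop:long} with parameters $\eta_2$ and $\delta/(2d)$.
\ENDFOR
\RETURN $\widehat y_v=h_1^{-1}\sum_i\beta_i\widehat f^{\,i}_v$ if $v$ has $a\ge2$, and $\widehat y_v=h_2^{-1}\sum_i\beta_i\widehat K^i_v$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning in the flattening norm]\label{thm:marginals}
Under \eqref{eq:normalization}, Algorithm~\ref{alg:main} achieves $\|\widehat y-y(\cL)\|_\fl\le\eps_0$ with probability at least $1-\delta$. Up to factors polynomial in $\log(n/\eps_0)$, it uses $\mathcal O_k(n^{\lfloor3k/2\rfloor+1}\eps_0^{-2}\log(2/\delta))$ samples and evolution time $\mathcal O_k(n^{\lceil3k/2\rceil}\eps_0^{-2}\log(2/\delta))$.
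\end{theorem}

\begin{proof}
The function $y_v(e^{t\cL})$ vanishes at zero and has derivative $y_v(\cL)$ there. By Lemma~\ref{lem:design}, its $\ell$th Taylor coefficient is $\mathcal O_k(n^\ell/\ell!)$. Thus Lemma~\ref{lem:derivative} applies with $h=h_1$ and $B=C_k$. By Lemma~\ref{lem:cluster} and \eqref{eq:Kderivative}, it also applies to $K_v(t)$ with $h=h_2$. The total interpolation error in $\ell_1$ is $\mathcal O_k(n^{k+1}d^22^{-d})$, which is at most $\eps_0/2$ by the choice of $d$.

All $2d$ estimation steps succeed with probability at least $1-\delta$. On that event, each time scale contributes statistical error at most $2d^2\eta_s/h_s=\eps_0/4$. This proves the error bound.

For the costs, omit $\eps_0^{-2}$ and logarithms. The first scale uses $n^2\cdot n^{\lfloor3k/2\rfloor-1}$ experiments of duration at most $1/n$. The second uses $n^{\lceil3k/2\rceil}$ experiments of duration at most one. The claim follows from $\lfloor3k/2\rfloor\le\lceil3k/2\rceil\le\lfloor3k/2\rfloor+1$.
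\end{proof}

\section{\texorpdfstring{Extracting a valid $k$-local Lindblad generator}{Extracting a valid k-local Lindblad generator}}\label{sec:valid}

The map $\sum_v\widehat y_v\cF_v$ is close to $\cL$ in diamond norm, but it may fail to have GKSL form. As in \cite{MBFR}, we repair this by convex optimization, here with the objective
\begin{equation}\label{eq:projection}
\min_{\cL'\in\Lk}\|y(\cL')-\widehat y\|_\fl .
\end{equation}
Appendix~\ref{app:projection} shows how to find, in polynomial time, a feasible point whose value is within $\eps_0$ of the minimum.

\begin{theorem}[Diamond-norm recovery of a valid generator]\label{thm:upper}
Fix $k\ge2$, and let $0<\eps\le\alpha$ and $\delta\in(0,1)$. For every $\cL\in\Lk$, Algorithm~\ref{alg:main} followed by \eqref{eq:projection}, after a rescaling of time, returns $\widehat\cL\in\Lk$ with $\|\widehat\cL-\cL\|_\diamond\le\eps$ with probability at least $1-\delta$. It uses
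\[
N=\tO\bigl(\alpha^2n^{\lfloor3k/2\rfloor+1}\eps^{-2}\log(2/\delta)\bigr),
\qquad
T=\tO\bigl(\alpha n^{\lceil3k/2\rceil}\eps^{-2}\log(2/\delta)\bigr).
\]
There are $\mathcal O_k(\log(n\alpha/\eps))$ distinct times, all between $c_k/(\alpha n\log^2(n\alpha/\eps))$ and $(4\alpha k)^{-1}$. The classical running time is polynomial in $n$, $\alpha/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
First assume $\alpha=2^{-k}$. On the success event of Theorem~\ref{thm:marginals}, the true generator is feasible for \eqref{eq:projection} with value at most $\eps_0$. The output therefore has value at most $2\eps_0$. By \eqref{eq:expansion} and Lemma~\ref{lem:flattening},
\[
\|\widehat\cL-\cL\|_\diamond\le2^k\|y(\widehat\cL)-y(\cL)\|_\fl\le3\cdot2^k\eps_0 .
\]
In general, apply this to $\cL/(2^k\alpha)$ with $\eps_0=\eps/(3\cdot4^k\alpha)$, and multiply the output by $2^k\alpha$. Physical durations are the normalized ones divided by $2^k\alpha$, which gives the stated costs. The normalized times lie in $[t_0/(nd^2),t_0]$ because $\vartheta_1\ge d^{-2}$. Each record is processed with $\mathcal O_k(n^k)$ arithmetic operations, as is each logarithm in $\cR$.
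\end{proof}

\section{Lower bounds for learning local Lindbladians}\label{sec:lower}

An experiment may now prepare any state of the system and a finite-dimensional ancilla, apply $e^{t\cL}\otimes\id$ once for any $t\ge0$, and perform any measurement with finitely many outcomes. A protocol performs a bounded number of experiments. Each may depend on private randomness and on earlier outcomes, and only classical information passes between them. The costs $N$ and $T$ are taken in the worst case over runs. The output need not be a valid generator.

\begin{theorem}[Diamond-norm lower bounds]\label{thm:lower}
Suppose a protocol learns every $\cL\in\Lk$ to diamond error $\eps$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $\eps\le c_k\alpha n^{(3-\lceil k/2\rceil)/2}$, then $N\gtrsim\alpha^2n^{\lfloor3k/2\rfloor+1}\eps^{-2}$.
\item[(b)] If $\eps\le c_k\alpha n^{(2-\lfloor k/2\rfloor)/2}$, then $T\gtrsim\alpha n^{\lceil3k/2\rceil}\eps^{-2}$.
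\item[(c)] If $\eps\le c_k\alpha$ and all durations are at least $t_{\min}\ge1/(\alpha n)$, then $N\gtrsim(\alpha t_{\min})^{k-2}\alpha^2n^{2k}\eps^{-2}$.
\item[(d)] If $\eps\le c_k\alpha$ and every experiment prepares a product state and measures in a product Pauli basis, then $N\gtrsim\alpha^2n^{2k}\eps^{-2}$ and $T\gtrsim\alpha n^{2k}\eps^{-2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sitewise lower bound]\label{thm:sitewise}
Let $\eps\le c_k\alpha$. Suppose that, for every $\cL\in\Lk$, a protocol estimates the Kossakowski matrix with $\max_j\sum_{v:\,j\in S_v}|\widehat G_v-G_v|\le\eps$ with probability at least $2/3$. Then $N\gtrsim\alpha^2n^{2k-2}\eps^{-2}$ and $T\gtrsim\alpha n^{2k-2}\eps^{-2}$.
\end{theorem}

\subsection{Reduction to Fisher information}

Consider an affine family of Lindbladians $\cL_\theta$ with $\theta\in[-\eta,\eta]^D$. Let $\nu$ be the prior whose coordinates are independent with density $\eta^{-1}\cos^2(\pi\theta_v/2\eta)$. For an experiment with outcome probabilities $p_\theta(o)$, put
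\[
I_v(\theta):=\sum_o\frac{(\partial_vp_\theta(o))^2}{p_\theta(o)} .
\]
We use the convention $0/0=0$. In the interior of the cube, a vanishing probability has vanishing derivative.

\begin{lemma}[From information to cost]\label{lem:reduction}
Let $\|\cdot\|$ be a seminorm on superoperators. Assume the following.
\begin{enumerate}
\item There is a closed subset $\Theta$ of the cube with $\nu(\Theta)\ge0.995$ such that $\|\theta-\theta'\|_{\ell_2}^2\le\Lambda\|\cL_\theta-\cL_{\theta'}\|$ for all $\theta,\theta'\in\Theta$.
\item Every allowed experiment of duration $t$ satisfies $D^{-1}\sum_vI_v(\theta)\le J(t)$ for all interior $\theta$.
\end{enumerate}
If a protocol achieves error $\eps\le D\eta^2/(200\Lambda)$ with probability at least $2/3$ for every $\theta$, then
\[
J_{\rm tot}:=\sup_{\rm runs}\sum_iJ(t_i)\ge c_0\eta^{-2}
\]
for a universal $c_0>0$, where the $t_i$ are the durations used in a run.
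\end{lemma}

\begin{proof}
Draw $\theta$ from $\nu$. Repeat the protocol a universal number $R$ of times, so that more than half of the outputs are within $\eps$ of $\cL_\theta$ with probability at least $0.995$. Choose $\widehat\theta\in\Theta$ such that $\cL_{\widehat\theta}$ is within $\eps$ of more than half of the outputs. Put $\widehat\theta=0$ if there is no such point. With probability at least $0.99$, both parameters lie in $\Theta$ and $\|\cL_{\widehat\theta}-\cL_\theta\|\le2\eps$. Hence
\begin{equation}\label{eq:risk}
D^{-1}\E\|\widehat\theta-\theta\|_{\ell_2}^2\le2\eps\Lambda/D+0.01\cdot4\eta^2\le\eta^2/20 .
\end{equation}

Fix the private randomness. The transcript then takes finitely many values, with probabilities analytic in $\theta$. Its score is the sum of the conditional scores of the experiments, and these are martingale differences. Its Fisher information is therefore the expected sum of the conditional informations. Averaged over coordinates, it is at most $RJ_{\rm tot}$.

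We use the van Trees inequality \cite{GL}. For a smooth one-parameter model and an absolutely continuous prior density vanishing at its endpoints, it states that every estimator has Bayes mean squared error at least $(\E I+I_{\rm prior})^{-1}$. Here $I_{\rm prior}$, the Fisher information of the prior density, equals $\pi^2/\eta^2$. Apply the inequality to each coordinate with the other coordinates fixed. Averaging over these, over the coordinate index and over the private randomness, Jensen's inequality gives
\[
D^{-1}\E\|\widehat\theta-\theta\|_{\ell_2}^2\ge\bigl(RJ_{\rm tot}+\pi^2\eta^{-2}\bigr)^{-1}.
\]
Together with \eqref{eq:risk}, this yields $RJ_{\rm tot}\ge10\eta^{-2}$.
\end{proof}

The next lemma bounds how well a measurement can detect extra jumps in Poisson noise. The proof reveals the jump counts to the observer, as in the classical-simulation method of quantum metrology \cite{DKG}.

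\begin{lemma}[Extra jumps]\label{lem:poisson}
Let $\Psi_1,\dots,\Psi_r$ be commuting channels, let $g_1,\dots,g_r>0$, and let $\sigma=\exp(\sum_hg_h(\Psi_h-\id))(\rho)$ for a state $\rho$. Every measurement $(M_o)$ satisfies
\[
\sum_o\frac{\Tr[M_o\Psi_1\cdots\Psi_r(\sigma)]^2}{\Tr[M_o\sigma]}\le\prod_{h=1}^r\Bigl(1+\frac1{g_h}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $n_h$ be independent Poisson variables with means $g_h$. Put $f_o:=\Tr[M_o\Psi_1^{n_1}\cdots\Psi_r^{n_r}(\rho)]$ and $\xi:=\prod_hn_h/g_h$. Then $\Tr[M_o\sigma]=\E f_o$. Shifting the Poisson sums gives $\Tr[M_o\Psi_1\cdots\Psi_r(\sigma)]=\E[\xi f_o]$. By Cauchy--Schwarz, the $o$th summand is at most $\E[\xi^2f_o]$. Since $\sum_of_o=1$, the sum is at most $\E\xi^2=\prod_h(1+1/g_h)$.
\end{proof}

\subsection{A family of commuting dissipators}

Dissipative cross terms between $Z$-strings are also used in the lower bounds of \cite{LTW,CY}, and \cite{CY} adds dephasing to suppress long experiments. Those constructions hide a single Hamiltonian coefficient. We hide entire blocks of the Kossakowski matrix.

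Let $q:=\lfloor n/k\rfloor\ge n/(2k)$, and choose disjoint sets $V_1,\dots,V_k$ of $q$ sites each. Fix integers $a\ge1$ and $0\le b\le c$ with $a+b+c=k$. Let $\mathsf A$ be the family of sets containing one site from each of the first $a$ groups. Define $\mathsf B$ in the same way from the next $b$ groups, and $\mathsf C$ from the last $c$. A family built from no groups is $\{\emptyset\}$.

For a Hermitian unitary $R$, write $\Ad_R:=R\bullet R$ and $\cN_R:=\Ad_R-\id$. Write $Z_B:=\prod_{j\in B}Z_j$. For $A\in\mathsf A$, let $R_A^+:=\prod_{j\in A}X_j$, and let $R_A^-$ be the same string with $Y$ in place of $X$ at its site in $V_1$. Define
\[
\cD_{ABC}:=\bigl(\Ad_{R_A^+}-\Ad_{R_A^-}\bigr)\otimes\bigl(Z_B\bullet Z_C+Z_C\bullet Z_B\bigr).
\]
Let $\lambda:=\alpha/30$ and $0<\eta\le\lambda q^{1-k}$. For $\theta\in[-\eta,\eta]^{\mathsf A\times\mathsf B\times\mathsf C}$, a cube of dimension $D=q^k$, set
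\begin{align}
\cL_\theta:={}&\sum_{A,B,C}\Bigl(\theta_{ABC}\cD_{ABC}+\eta\sum_\pm\bigl(\cN_{R_A^\pm Z_B}+\cN_{R_A^\pm Z_C}\bigr)\Bigr)\label{eq:family1}\\
&+\lambda\sum_{j\in V_1\cup\dots\cup V_a}\bigl(\cN_{X_j}+\cN_{Y_j}+\cN_{Z_j}\bigr)\label{eq:family2}\\
&+\sum_{\mathsf E=\mathsf B,\mathsf C}\ \frac1{|\mathsf E|}\sum_{E\in\mathsf E}\Bigl(\lambda q\,\cN_{Z_E}+\lambda q^{1-a}\sum_{A,\pm}\cN_{R_A^\pm Z_E}\Bigr).\label{eq:family3}
\end{align}

Each summand of \eqref{eq:family1} is a GKSL generator on $k$ qubits. It is the sum of the two dissipators with positive semidefinite coefficient matrices $\bigl(\begin{smallmatrix}\eta&\pm\theta_{ABC}\\\pm\theta_{ABC}&\eta\end{smallmatrix}\bigr)$ on the operators $(R_A^\pm Z_B,R_A^\pm Z_C)$, whose off-diagonal anticommutator terms cancel. Its $2\to2$ norm is at most $12\eta$, and each site lies in at most $q^{k-1}$ such summands. The three lines contribute strength at most $12\lambda$, $6\lambda$ and $12\lambda$ at any site. Thus $\cL_\theta\in\Lk$.

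All the maps above commute. On $V_1\cup\dots\cup V_a$ they are built from Pauli conjugations, and on the other sites from left and right multiplications by $Z$.

\begin{lemma}[Information in one experiment]\label{lem:fisher}
Let $t>0$ and $x:=\lambda t$. Every experiment of duration $t$ satisfies, for every $\theta$,
\[
\frac1D\sum_{A,B,C}I_{ABC}(\theta)\le J(t):=32\,t^2e^{-4x}H,
\qquad
H:=\min\Bigl\{1+\frac{q^{a-1}}x,\ \Bigl(1+\frac1x\Bigr)^{a}\Bigl(1+\frac1{qx}\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the input and $(M_o)$ the measurement. Fix $A$, and let $i$ be its site in $V_1$. Let $\sigma:=e^{t(\cL_\theta-\lambda\cN_{Z_i})}(\rho)$, which is a state, and put $p_R(o):=\Tr[M_oR\sigma R]$. We have
\begin{equation}\label{eq:dephasing}
e^{x\cN_{Z_i}}=\frac{1+e^{-2x}}2\,\id+\frac{1-e^{-2x}}2\Ad_{Z_i}.
\end{equation}
Since $R_A^\pm Z_i$ is proportional to $R_A^\mp$, we also have $\cD_{ABC}\Ad_{Z_i}=-\cD_{ABC}$. Commutativity now gives
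\begin{equation}\label{eq:score}
p_\theta(o)\ge\tfrac12p_I(o),
\qquad
\partial_{ABC}\,p_\theta(o)=te^{-2x}\Tr[M_o\cD_{ABC}(\sigma)] .
\end{equation}
By Cauchy--Schwarz, $|\Tr[M_oR\sigma R']|^2\le p_R(o)p_{R'}(o)$ for Pauli strings $R,R'$. Applying this to the four terms of $\cD_{ABC}$ yields
\[
\Tr[M_o\cD_{ABC}(\sigma)]^2\le8\sum_\pm p_{R_A^\pm Z_B}(o)\,p_{R_A^\pm Z_C}(o).
\]
The dependence on $B$ and $C$ has separated. For $\mathsf E=\mathsf B,\mathsf C$, define
\[
\Psi_{\mathsf E}^\pm:=\frac1{|\mathsf E|}\sum_{E\in\mathsf E}\Ad_{R_A^\pm Z_E},
\qquad
u^\pm_{\mathsf E}(o):=\Tr[M_o\Psi^\pm_{\mathsf E}(\sigma)].
\]
Averaging over $B$ and $C$ gives
\begin{equation}\label{eq:averaged}
\frac1{|\mathsf B||\mathsf C|}\sum_{B,C}I_{ABC}\le16\,t^2e^{-4x}\sum_\pm\sum_o\frac{u^\pm_{\mathsf B}(o)\,u^\pm_{\mathsf C}(o)}{p_I(o)} .
\end{equation}

We bound $\sum_ou^\pm_{\mathsf E}(o)^2/p_I(o)$ by applying Lemma~\ref{lem:poisson} in two ways. First, \eqref{eq:family3} contains the term $\lambda q^{1-a}(\Psi^\pm_{\mathsf E}-\id)$. This gives the bound $1+q^{a-1}/x$. Second, $\Psi^\pm_{\mathsf E}$ is the product of $a$ single-site conjugations by $X$ or $Y$ and the channel $|\mathsf E|^{-1}\sum_E\Ad_{Z_E}$. The former occur in \eqref{eq:family2} at rate $\lambda$, and the latter occurs in \eqref{eq:family3} at rate $\lambda q$. This gives the bound $(1+1/x)^a(1+1/(qx))$.

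In both applications, the unused terms of $\cL_\theta-\lambda\cN_{Z_i}$ form a commuting GKSL generator, whose evolution is absorbed into the input state. Thus the sum is at most $H$. Apply Cauchy--Schwarz in \eqref{eq:averaged} and average over $A$.
\end{proof}

Experiments of duration zero carry no information, so we set $J(0)=0$. The formula for $J$ implies
\begin{equation}\label{eq:J}
J(t)\lesssim
\begin{cases}
\min\{\alpha^{-2},\,t/\alpha\}&\text{if }a=1,\\
\alpha^{-2}q^{a-2}&\text{if }a\ge2,\\
\alpha^{-2}(\alpha t)^{2-a}&\text{if }t\ge1/(\alpha n).
\end{cases}
\end{equation}
For the first line, use $J\le32\lambda^{-2}x(1+x)e^{-4x}$. For the third, $qx\gtrsim1$, so the second expression for $H$ gives $J\lesssim\lambda^{-2}x^{2-a}(1+x)^ae^{-4x}\lesssim\lambda^{-2}x^{2-a}$. This also proves the second line when $x\ge1/q$. When $x<1/q$, the first expression gives $x^2H\le x^2+xq^{a-1}\le2q^{a-2}$.

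\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)--(c)]
Regard $\theta_A:=(\theta_{ABC})_{B,C}$ as a $q^b\times q^c$ matrix. Let $\Theta$ be the set of parameters with $\|\theta_A\|_\infty\le C_*\eta q^{c/2}$ for all $A$, where $C_*\ge1$ depends only on $k$. If $c=0$, this is the whole cube. If $c\ge1$, we use \cite[Thm.~4.4.5]{Vershynin}: a $q^b\times q^c$ matrix with independent centred entries bounded by $\eta$ has norm $\mathcal O(\eta(q^{b/2}+q^{c/2}+s))$ with probability at least $1-2e^{-s^2}$. Taking $s^2=\log(400q^k)\lesssim q^c$ and a union bound over $A$ gives $\nu(\Theta)\ge0.995$ for a suitable $C_*$.

Consider the submatrix of $\chi(\cL_\theta-\cL_{\theta'})$ with rows $R_A^+Z_B$ and columns $R_A^+Z_C$. It equals $\bigoplus_A(\theta_A-\theta'_A)$, or twice this matrix if $b=c=0$. Passing to a submatrix does not increase the trace norm. By \eqref{eq:diamond}, for $\theta,\theta'\in\Theta$,
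\[
\|\theta-\theta'\|_{\ell_2}^2\le\sum_A\|\theta_A-\theta'_A\|_\infty\|\theta_A-\theta'_A\|_1\le2C_*\eta q^{c/2}\,\|\cL_\theta-\cL_{\theta'}\|_\diamond .
\]
Lemma~\ref{lem:reduction} therefore applies with $\eta:=400C_*\eps q^{c/2-k}$. The requirement $\eta\le\lambda q^{1-k}$ holds when $\eps\le c_k\alpha n^{1-c/2}$. In this range,
\begin{equation}\label{eq:master}
\sup_{\rm runs}\sum_iJ(t_i)\gtrsim n^{2k-c}\eps^{-2}.
\end{equation}
For (a), take $(a,b,c)=(2,\lfloor k/2\rfloor-1,\lceil k/2\rceil-1)$. By \eqref{eq:J}, the left side is $\mathcal O_k(N/\alpha^2)$, and $2k-c=\lfloor3k/2\rfloor+1$. For (b), take $(a,b,c)=(1,\lceil k/2\rceil-1,\lfloor k/2\rfloor)$. The left side is $\mathcal O_k(T/\alpha)$, and $2k-c=\lceil3k/2\rceil$. For (c), take $(a,b,c)=(k,0,0)$ and use the third line of \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sitewise}]
Use the family with $(a,b,c)=(1,0,k-1)$. The parameters are distinct Kossakowski entries, and the support of each contains one of the $q$ sites of $V_1$. The sitewise distance between $\cL_\theta$ and $\cL_{\theta'}$ is therefore at least $\|\theta-\theta'\|_{\ell_1}/q$. Apply Lemma~\ref{lem:reduction} on the whole cube, with $\Lambda=2\eta q$ and $\eta=400\eps q^{1-k}$. This choice is admissible for $\eps\le\lambda/400$. The first line of \eqref{eq:J} gives both bounds.
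\end{proof}

\begin{remark}[Coarse accuracy]\label{rmk:coarse}
Theorem~\ref{thm:lower}(a) covers all $\eps\le c_k\alpha$ for $k\le6$, and part (b) does so for $k\le5$. For every $k\ge2$, they rule out a general guarantee proportional to $\eps^{-2}$ with a smaller power of $n$. For $k\ge6$, the choice $(a,b,c)=(k-4,2,2)$ in \eqref{eq:master} still gives $N\gtrsim\alpha^2n^{k+4}\eps^{-2}$ for all $\eps\le c_k\alpha$. We do not determine the optimal cost for large $k$ when $\eps/\alpha$ is constant.
\end{remark}

\subsection{Product inputs and Pauli measurements}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Let $U^\pm:=(X\pm Y)/\sqrt2$. The Hermitian unitaries $U^+,U^-,Z$ anticommute pairwise, so their conjugations commute. Let $S$ range over the $D=q^k$ sets containing one site from each $V_h$. For $s\in\{\pm1\}^S$, put $U_S^s:=\bigotimes_{j\in S}U_j^{s_j}$. With $\lambda:=\alpha/4$, define
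\[
\cL_\theta:=\lambda\sum_{i\in V_1}\cN_{Z_i}+\sum_S\sum_s\Bigl(\eta+\theta_S\prod_{j\in S}s_j\Bigr)\cN_{U_S^s},
\qquad\theta\in[-\eta,\eta]^D .
\]
Its strength is at most $2\lambda+2^{k+1}\eta q^{k-1}$. Take $\eta:=400\eps q^{-k}$, so that $\cL_\theta\in\Lk$ for $\eps\le c_k\alpha$.

The identity terms cancel in $\cL_\theta-\cL_{\theta'}$, and the unitaries $U_S^s$ are Hilbert--Schmidt orthogonal. A maximally entangled input thus gives $\|\cL_\theta-\cL_{\theta'}\|_\diamond\ge\|\theta-\theta'\|_{\ell_1}$. The first hypothesis of Lemma~\ref{lem:reduction} holds on the whole cube with $\Lambda=2\eta$.

The derivative of the generator is
\[
\cD_S=\bigotimes_{j\in S}\bigl(\Ad_{U_j^+}-\Ad_{U_j^-}\bigr)=\bigotimes_{j\in S}\bigl(X_j\bullet Y_j+Y_j\bullet X_j\bigr).
\]
Each factor maps a qubit state $\rho_r$, $|r|\le1$, to $r_1Y+r_2X$. For an $X$ measurement,
\[
\sum_{o=\pm1}\frac{\Tr[\frac{I+oX}2(r_1Y+r_2X)]^2}{\Tr[\frac{I+oX}2\rho_r]}=\frac{4r_2^2}{1-r_1^2}\le4 .
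\]
The same bound holds for $Y$, and the sum is zero for $Z$. Hence, for a product state $\sigma$ and a product Pauli measurement,
\begin{equation}\label{eq:pauli}
\sum_o\frac{\Tr[M_o\cD_S(\sigma)]^2}{\Tr[M_o\sigma]}\le4^k .
\end{equation}
By joint convexity of $(u,p)\mapsto u^2/p$, this extends to mixtures of product states.

Let $i$ be the site of $S$ in $V_1$. The channel $e^{t(\cL_\theta-\lambda\cN_{Z_i})}$ is a mixture of product unitaries, so it maps the input to a mixture $\sigma$ of product states. Also $U^\pm Z$ is proportional to $U^\mp$, so $\cD_S\Ad_{Z_i}=-\cD_S$. Equation~\eqref{eq:dephasing} therefore gives \eqref{eq:score} with $\cD_S$ in place of $\cD_{ABC}$. Combining this with \eqref{eq:pauli},
\[
I_S(\theta)\le2\cdot4^kt^2e^{-4\lambda t}\lesssim\min\{\alpha^{-2},\,t/\alpha\}.
\]
Lemma~\ref{lem:reduction} now gives $N\gtrsim\alpha^2\eta^{-2}$ and $T\gtrsim\alpha\eta^{-2}$, as claimed.
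\end{proof}

\section{Recent work on unknown local generators}\label{sec:recent}

The papers below use local strength parameters that are $\mathcal O_k(\alpha)$ on $\Lk$. We state their guarantees in our notation, without sparsity promises.

\paragraph{Results and assumptions.}
M\"obus et al.\ \cite{MBFR} and Lewis, Tang and Wright \cite{LTW} obtain sitewise coefficient error $\eps$ from $\tO(\alpha^2n^{2k-2}\eps^{-2})$ product Pauli experiments. Running such an estimator at accuracy of order $\eps/n$ gives the diamond-norm factor $n^{2k}$. Arad, Chen, Guo, Rebentrost and Yu \cite{ACGRY} obtain the factor $n^{2k-2}$ for entrywise error, and show that $\Omega(\alpha^2\eps^{-2})$ samples are necessary already on one qubit.

Chen and Yu \cite{CY} use global Clifford probes to reach entrywise error $\eps$ with $N=\tO(\alpha^2n^2\eps^{-2})$ and $T=\tO(\alpha n\eps^{-2})$. They prove that this is optimal for $k\ge3$, even with quantum memory. Adding their entrywise errors over $\Theta_k(n^k)$ coefficients gives diamond-norm factors $n^{2k+2}$ for $N$ and $n^{2k+1}$ for $T$.

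\paragraph{Comparison.}
Theorem~\ref{thm:upper} improves on all of these diamond-norm bounds by a power of $n$, in evolution time for $k\ge2$ and in samples for $k\ge3$. By Theorem~\ref{thm:sitewise}, the improvement cannot come from a better sitewise guarantee. By Theorem~\ref{thm:lower}(c)--(d), it cannot come from better postprocessing of the experiments in \cite{MBFR,LTW,ACGRY}. For sufficiently sparse generators, the bounds of \cite{MBFR,LTW} remain smaller than our worst-case bound. We leave open whether quantum memory lowers the exponents in Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}\small

\bibitem{GKS} V.~Gorini, A.~Kossakowski and E.~C.~G.~Sudarshan. Completely positive dynamical semigroups of $N$-level systems. \emph{J. Math. Phys.} 17, 821 (1976).

\bibitem{Lindblad} G.~Lindblad. On the generators of quantum dynamical semigroups. \emph{Commun. Math. Phys.} 48, 119 (1976).

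\bibitem{MBFR} T.~M\"obus, T.~Bergamaschi, D.~Stilck Fran\c ca and C.~Rouz\'e. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652 (2026).

\bibitem{CY} Z.~Chen and Z.~Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610 (2026).

\bibitem{ACGRY} I.~Arad, Z.~Chen, N.~Guo, P.~Rebentrost and Z.~Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535 (2026).

\bibitem{LTW} L.~Lewis, E.~Tang and J.~Wright. Learning the structure of open quantum systems. arXiv:2606.30358 (2026).

\bibitem{SF} D.~Stilck Fran\c ca, L.~A.~Markovich, V.~V.~Dobrovitski, A.~H.~Werner and J.~Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. \emph{Nat. Commun.} 15, 311 (2024).

\bibitem{FO} S.~T.~Flammia and R.~O'Donnell. Pauli error estimation via population recovery. \emph{Quantum} 5, 549 (2021).

\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Relat. Fields} 165, 1025 (2016).

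\bibitem{MR} A.~Montanari and E.~Richard. A statistical model for tensor PCA. \emph{NeurIPS} (2014).

\bibitem{Good} I.~J.~Good. A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 333 (1975).

\bibitem{LM} J.~Lukkarinen and M.~Marcozzi. Wick polynomials and time-evolution of cumulants. \emph{J. Math. Phys.} 57, 083301 (2016).

\bibitem{HKT} J.~Haah, R.~Kothari and E.~Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. \emph{Nat. Phys.} 20, 1027 (2024).

\bibitem{WA} D.~S.~Wild and \'A.~M.~Alhambra. Classical simulation of short-time quantum dynamics. \emph{PRX Quantum} 4, 020340 (2023).

\bibitem{GM} R.~D.~Gill and S.~Massar. State estimation for large ensembles. \emph{Phys. Rev. A} 61, 042312 (2000).

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718 (2026).

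\bibitem{NZ} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514 (2026).

\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke. When does adaptivity help for quantum state learning? \emph{FOCS} (2023).

\bibitem{BGM} C.~Bravo-Prieto, W.~Gong and A.~A.~Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476 (2026).

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition (2018).

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59 (1995).

\bibitem{DKG} R.~Demkowicz-Dobrza\'nski, J.~Ko\l ody\'nski and M.~Gu\c t\u a. The elusive Heisenberg limit in quantum-enhanced metrology. \emph{Nat. Commun.} 3, 1063 (2012).

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer (1988).

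\end{thebibliography}

\appendix

\section{Technical details for the projection}\label{app:projection}

We use the following form of the ellipsoid method \cite[Thm.~4.3.13]{GLS}. Suppose a convex body has a weak membership oracle and known inner and outer balls, and a convex function has an approximate evaluation oracle. Then an approximately feasible, approximately optimal point can be found in time polynomial in the dimension, the encoding lengths of the balls, and the logarithm of the inverse accuracy.

Take $\alpha=2^{-k}$. Parametrize each local term $\cL'_e$ by its real Hamiltonian coefficients $h^e$ and its Hermitian Kossakowski matrix $G^e$, both indexed by nonidentity Pauli strings on $e$. The feasible set of \eqref{eq:projection} is the image of
\[
\mathcal K:=\Bigl\{(h^e,G^e)_e:\ G^e\succeq0\text{ for all }e,\quad\sum_{e\ni j}\|(\cL'_e)^\dagger\|_{2\to2}\le\alpha\text{ for all }j\Bigr\}.
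\]
This convex set has dimension $\mathcal O_k(n^k)$. The map $(h^e,G^e)\mapsto\cL'_e$ is linear and injective on a space of bounded dimension, so every coordinate of a point of $\mathcal K$ is $\mathcal O_k(1)$. For $r=c_kn^{1-k}$, the set contains the Euclidean ball of radius $r$ around the point $h^e=0$, $G^e=2rI$. Weak membership is decided by eigenvalue computations on matrices of bounded size.

The objective is convex. It has a polynomially bounded Lipschitz constant because $\|\cdot\|_\fl\le\|\cdot\|_{\ell_1}$. To evaluate it, note that a common phase can be absorbed into the row vectors in the definition of $\gamma$. Passing to Gram matrices gives
\[
\gamma(M)=\max\Bigl\{\operatorname{Re}\sum_{i,j}M_{ij}\Gamma_{ij}:\ \Gamma\succeq0,\ \Gamma_{ll}\le1\text{ for all }l\Bigr\},
\]
where $\Gamma$ is indexed by the disjoint union of the rows and columns of $M$. This semidefinite program has polynomial size. Its feasible set has polynomial diameter and contains a ball of constant radius around $I/2$, so it can be solved to any accuracy in polynomial time.

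The ellipsoid method now returns a point within distance $\xi$ of $\mathcal K$, with objective value at most $\xi$ above the minimum, for any prescribed $\xi>0$. Moving this point a fraction $\xi/r$ of the way towards the centre of the inner ball makes it exactly feasible and changes the objective by at most $\xi\operatorname{poly}(n)$. Taking $\xi=\eps_0/\operatorname{poly}(n)$ gives the solution required in Section~\ref{sec:valid}. Diagonalizing the matrices $G^e$ then provides jump operators, each supported on at most $k$ qubits.

\end{document}
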